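# The Effective Distance of ADMM-Based LP Decoding with a Limited Number of Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine how much noise the ADMM-based LP decoder can correct in $T$ iterations. We consider $(d_v,d_c)$-regular LDPC codes, $3\le d_v<d_c$, on the AWGN channel, and the decoder as stated by Zhang and Siegel, with hard-decision initialization, a fixed penalty parameter, and no over-relaxation. Let $\kappa=\log(d_v-1)/\log(d_c-1)$. On every such code, noise of energy $O(T^{2\kappa})$ on a single bit defeats the first $T$ iterations, whatever the stopping rule. This is tight up to a constant factor when the girth is at least a constant times $\log^2T$. For min-sum decoding with large girth, the corresponding energy is exponential in $T$. We also show that, at any fixed SNR and on every such code of length $n$, the decoder with its residual stopping test needs $\Omega((\log n)^{1/(2\kappa)})$ iterations to return the transmitted word, with probability tending to one.**

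## I. Introduction

The alternating direction method of multipliers (ADMM) turns linear programming (LP) decoding [1] into a message-passing algorithm, as Barman *et al.* showed in [2]. Its running time is the cost of an iteration multiplied by the number of iterations. The first factor is dominated by projections onto the check polytope. Zhang and Siegel [3] reduced it by means of cut search, and later work gave projections that take expected linear time [4], suit hardware [5], or avoid sorting [6].

Much less is known about the second factor. The simulations in [3] show that 200 iterations reach LP performance on a (3,13)-regular code of length 1057. The guarantee in [2] is an objective error of $O(n/T)$ after $T$ iterations, which does not say when the bits are correct. General linear convergence results involve Hoffman constants of the LP [7], and general lower bounds use specially built instances [7], [8]. The smallest noise vectors that cause failure, called instantons [9], have been studied numerically for a penalized ADMM decoder [10]. We are not aware of an earlier bound on how their energy grows with $T$.

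In this paper, we find this growth rate for the decoder of [3, Algorithm 1] with a fixed penalty parameter, on $(d_v,d_c)$-regular codes with $3\le d_v<d_c$. Put
$$a=d_v-1,\qquad b=d_c-1,\qquad \kappa=\log a/\log b\in(0,1).$$
The instanton energy is $O(T^{2\kappa})$ on every code (Theorem 5), and $\Omega(T^{2\kappa})$ if the girth is at least a constant times $\log^2T$ (Theorem 7). The same exponent gives lower bounds on the bit error rate and the running time at every fixed SNR (Theorem 8). All exact projection algorithms produce the same iterates, so no improvement of that step can overcome these limits.

Our weights are a variant of the canonical completion of Koetter and Vontobel [11]. Our dual solutions are dual witnesses [12] in the hyperflow form of [13], whose edge weights were studied in [14]. Those works concern the exact LP optimum. Here the same objects are used to control the trajectory of ADMM.

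Section II describes the decoder and its basic identities. Section III constructs the uncorrected noise, and Section IV proves the matching guarantee. Section V treats fixed SNR, Section VI compares ADMM with other decoders, and Section VII concludes.

## II. Formulation

### A. The Decoder and Its Effective Distance

By symmetry, we assume that the all-zero codeword is sent. The received vector is $\gamma=\mathbf 1+\zeta$, where $\zeta$ is the noise. On an AWGN channel of variance $\sigma^2$, the log-likelihood ratios (LLRs) are $2\gamma/\sigma^2$. We absorb the factor $2/\sigma^2$ into the penalty parameter $\rho>0$, which is fixed on this scale. The letters $C,c$ denote positive constants that depend only on $d_v,d_c,\rho$ and may change from line to line. Unmarked norms are Euclidean.

The check polytope $\mathcal P$ is the convex hull of the even-weight vectors in $\{0,1\}^{d_c}$. By [1], it consists of the $v\in[0,1]^{d_c}$ such that
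$$\sum_{e\in V}(1-v_e)+\sum_{e\notin V}v_e\ge1\quad\text{for all $V$ of odd size}.\tag{1}$$

Messages are vectors indexed by the edges of the Tanner graph. Let $E_i$ be the set of edges at variable $i$. For $x\in\mathbb R^n$, let $\bar x$ be the edge vector equal to $x_i$ on $E_i$. Let $P$ be the orthogonal projection that averages over each $E_i$, and let $Q=I-P$. The map $\Pi$ projects the coordinates of each check onto $\mathcal P$. Put $g=\bar\gamma/(\rho d_v)$.

The decoder of [3] starts from $y^{-1}=0$ and the hard decisions $x^0$, where $x_i^0=1$ if $\gamma_i<0$ and $x^0_i=0$ otherwise. For $k\ge0$, it computes
$$w^k=\bar x^k+y^{k-1},\quad z^k=\Pi(w^k),\quad y^k=w^k-z^k,\quad \bar x^{k+1}=P(z^k-y^k)-g.$$

*Definition 1:* An iterate $x^k$ is *correct* if all its coordinates are less than $1/2$. The *effective distance* $d_{\rm eff}(T)$ is the infimum of $\|\zeta\|^2$ over all $\zeta$ for which none of $x^0,\dots,x^T$ is correct.

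This definition grants the decoder an ideal stopping rule. The analogous quantity is the minimum distance for ML decoding, and the minimum AWGN pseudo-weight for LP decoding [11].

### B. Energy Identities

Define the state $s^k=w^{k+1}+g$ for $k\ge-1$. For $k\ge0$, put $\Delta^k=s^k-s^{k-1}$ and $r_k=\|\Delta^k\|$. Substitution gives
$$z^k=\Pi(s^{k-1}-g),\qquad s^k=Pz^k+Qy^k=Pz^k+Q(s^{k-1}-z^k),\tag{2}$$
$$y^k+g=Qs^k-P\Delta^k,\qquad z^k=Ps^k-Q\Delta^k,\tag{3}$$
$$\bar x^{k+1}=z^k+\Delta^k=P(2s^k-s^{k-1}).\tag{4}$$
By (4), the stopping test of [3] accepts $x^{k+1}$ only if $r_k$ is less than the tolerance $\epsilon^{\rm pri}$. Also, $s^0=(P-Q)\Pi(\bar x^0)$. Thus $s^0$ has entries in $[-1,2]$, and it is a 1-Lipschitz function of $\bar x^0$ that vanishes at $0$.

The next statement is a form of the standard Douglas–Rachford analysis of ADMM [15]. It is important below that (5) holds at each variable separately. A subscript $i$ on an inner product or norm denotes restriction to $E_i$.

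*Proposition 1:* If $v=Pv$, $u=Qu$ and $k\ge0$, then
$$\begin{aligned}2\langle y^k+g-u,\,z^k-v\rangle_i&=-2\langle s^k-v-u,\,\Delta^k\rangle_i\\&=\|s^{k-1}-v-u\|_i^2-\|s^k-v-u\|_i^2-\|\Delta^k\|_i^2.\end{aligned}\tag{5}$$
If a tilde marks a second run of the decoder, then for $k,t\ge0$,
$$\|s^k-\tilde s^t\|^2+\|\Delta^k-\tilde\Delta^t\|^2\le\|s^{k-1}-\tilde s^{t-1}\|^2+2\|g-\tilde g\|_1.\tag{6}$$

*Proof:* Identity (5) follows from (3) and the orthogonality of $P$ and $Q$. For (6), apply the same computation to the difference of the two runs. Then use $\langle y^k-\tilde y^t,z^k-\tilde z^t\rangle\ge0$, which holds for projection onto any convex set, and $\|z^k-\tilde z^t\|_\infty\le1$. ∎

Comparing a run with its own shifts shows that $r_k$ is nonincreasing and that, for $t,m\ge0$,
$$\sum_{k\ge1}\|\Delta^{k+1}-\Delta^k\|^2\le r_1^2,\qquad\|s^{t+m}-s^t\|\le\|s^m-s^0\|.\tag{7}$$

## III. Noise That Survives $T$ Iterations

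### A. A Weighted Inequality for the Projection

*Proposition 2:* At a single check, let $z=\Pi(w)$, $y=w-z$ and $\nu=\min_e|y_e|$.

1. There are $\beta_e\ge0$ with $\sum_e\beta_e\le\nu$ such that $y_e(2z_e-1)=|y_e|-2\beta_e$ and $y_e(z_e-1)\ge-\beta_e$.
2. If $y_e>|y_{e'}|$ for some $e'\ne e$, then $z_e=1$.

*Proof:* The point $z$ maximizes $\langle y,\cdot\rangle$ over $\mathcal P$. Take $\beta_e=\max(y_e,0)-y_ez_e$. The indicator vector of $\{e:y_e>0\}$ either has even weight or acquires it when a coordinate with $|y_e|=\nu$ is flipped. Hence $\sum_e\beta_e\le\nu$, and the rest of part 1 is immediate. In part 2, any vertex with coordinate $e$ equal to $0$ is strictly improved by flipping $e$ and $e'$. ∎

Fix a variable $o$, called the root, and a depth $L\ge1$. The distance between two variables is half their distance in the Tanner graph. At most $2(ab)^l$ variables lie at distance $l$ from a given one.

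Let $\lambda=(1+1/L)/b$. Give weight $1$ to the root, weight $\lambda^{l-1}$ to each variable at distance $l\in\{1,\dots,L\}$ from it, and weight $0$ to the others. Let $\omega_e$ be the weight of the variable on edge $e$. Let $\partial$ be the set of edges whose variable is at distance exactly $L$. Since $\lambda^{l-1}\le Cb^{-l}$ for $l\le L$, and $2\le a<b$,
$$\|\omega\|\le C,\qquad\|\omega\|_1\le Ca^L,\qquad\|\omega|_\partial\|\le C\eta_L,\quad\text{where }\eta_L=(a/b)^{L/2}.\tag{8}$$

The *level* of a check is the least distance from the root to one of its variables. On a check of level $1,\dots,L-1$, the weights satisfy
$$\sum_e\omega_e\ge(1+b\lambda)\max_e\omega_e=(2+1/L)\max_e\omega_e.\tag{9}$$

Let $h$ be the edge vector equal to $1$ on $E_o$ and to $1/2$ elsewhere. For an edge vector $y$, define
$$Y=\sum_{e\notin E_o}\omega_e|y_e|,\qquad F=\sum_{e\in\partial}\omega_e|y_e|,$$
and let $Y_0$ be the part of $Y$ that comes from checks of level $0$.

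*Proposition 3:* If $z=\Pi(w)$ and $y=w-z$, then
$$2\sum_e\omega_ey_e(z_e-h_e)\ge\frac{Y_0}{6}+\frac{Y}{4L+2}-2F.\tag{10}$$

*Proof:* Consider one check, and let $Y'$ be its share of $Y$. We bound its contribution to the left side by Proposition 2.

At level $0$, all weights are $1$ and $Y'\ge b\nu\ge3\nu$. The contribution is at least $Y'-2\nu\ge Y'/3\ge Y'/6+Y'/(4L+2)$.

At levels $1,\dots,L-1$, it is at least $Y'-2\nu\max_e\omega_e$, which is at least $Y'/(2L+1)$ by (9).

At level $L$, it is at least $-Y'=Y'-2Y'$, and these shares $Y'$ sum to at most $F$. All other checks have weight zero. ∎

### B. A Single Wrong Bit

Write $\mu_L=\sum_{l=1}^Lb^{-l}\sum_{i:\,\mathrm{dist}(i,o)=l}\gamma_i$.

*Proposition 4:* There is a constant $C_0$ with the following property. Suppose that $0\le\gamma_i\le2$ for all $i\ne o$, and that $\gamma_o=-A$, where
$$A\ge C_0\,(1+\mu_L+T\eta_L^2)$$
for some $L\ge1$. Then $x_o^k\ge1$ for $0\le k\le T$.

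*Proof:* Call a time $t\ge1$ *pinned* if $z^t=1$ on $E_o$. By (4), a pinned time has $x_o^{t+1}\ge1$. We also have $x^0_o=1$ and, for large $C_0$, $x_o^1\ge A/(\rho d_v)-1\ge1$. It therefore suffices to show that if the times $1,\dots,k$ are pinned and $0\le k<T$, then $k+1$ is pinned. None of the constants below depends on $A$ or $C_0$.

The vector $s^0$ has norm at most $C$ and is supported on the edges of variables within distance one of $o$. A nonpositive vector projects to $0$, so $z^1$ vanishes on checks of level two or more. By (2), $r_1\le C$. Hence $r_t\le C$ for all $t\ge1$.

*Step 1: The state grows slowly.* We claim that for every depth $l\ge1$ and every $0\le m\le k$,
$$\|s^m\|\le C\,(1+\sqrt{m\mu_l}+m\eta_l).\tag{11}$$
Use the weights of depth $l$, and let $v$ equal $1$ on $E_o$ and $\omega/2$ elsewhere. By (1) and (9), the restriction of $v$ to any check of level other than $l$ lies in $\mathcal P$. Such checks contribute nonnegatively to $\langle y^t,z^t-v\rangle$. On a check of level $l$, the inner product of $y^t$ and $z^t$ is nonnegative, and $y_e^t=s_e^{t-1}-g_e-z_e^t\le s_e^{t-1}$. Therefore
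$$\langle y^t,z^t-v\rangle\ge-C\eta_l\|s^{t-1}\|.$$
If $t$ is pinned, the root contributes nothing to $\langle g,z^t-v\rangle$, so this inner product is at least $-C\mu_l$. Summing (5) over all variables, with $u=0$, gives
$$\|s^t-v\|^2\le\|s^{t-1}-v\|^2+C\mu_l+C\eta_l\|s^{t-1}\|,\qquad1\le t\le k.$$
Since $\|v\|\le C$, the number $S=\max_{0\le t\le m}\|s^t\|$ satisfies $S^2\le C(1+m\mu_l+m\eta_lS)$. This proves (11).

*Step 2: The residual decays.* This step is a quantitative version of an argument of Baillon, Bruck, and Reich [16]. Suppose $k\ge1$, and put $m=\lfloor k^{1/3}\rfloor$ and $l=\lfloor\log_bm\rfloor+1$. Then $\mu_l\le Cm^\kappa$ and $\eta_l\le m^{-(1-\kappa)/2}$. By (7) and (11),
$$\|s^{t+m}-s^t\|\le Cm^{(1+\kappa)/2}\qquad\text{for all }t\ge0.$$
Split $\{1,\dots,m^3\}$ into $m^2$ blocks of length $m$. By (7), there is a block $\{t+1,\dots,t+m\}$ in which the squared distances between consecutive vectors $\Delta$ sum to at most $r_1^2/m^2$. By the Cauchy–Schwarz inequality, each of these vectors is within $r_1/\sqrt m$ of $\Delta^{t+1}$. Their sum is $s^{t+m}-s^t$, so
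$$r_k\le r_{t+1}\le\frac{\|s^{t+m}-s^t\|}{m}+\frac{r_1}{\sqrt m}\le Ck^{-(1-\kappa)/6}.\tag{12}$$

*Step 3: The dual variables next to the root are small.* We claim that at time $k$,
$$Y_0\le C\,(1+\mu_L+T\eta_L^2).\tag{13}$$
This is clear for $k=0$. For $k\ge1$, use the depth $l=\min\{L,\lceil\log_{b/a}(k+1)\rceil\}$. By (12), there is a constant $k_0$ such that $r_k\le1/(16l+8)$ whenever $k\ge k_0$. If $k<k_0$, then (13) follows from $\|y^k+g\|\le\|s^k\|+r_k\le C$.

Let $k\ge k_0$. Take the first equality in (5) with $v=h$ and $u=0$, multiply it by the weight of $i$, and sum over $i\ne o$. Outside $E_o$ we have $s^k-h=(Pz^k-\tfrac12)+Qy^k$, and $Q$ increases the $\ell_1$ norm on each $E_i$ by a factor of at most $2$. Using $\|\omega\|\le C$, we obtain
$$2\sum_{e\notin E_o}\omega_ey^k_e(z^k_e-h_e)\le C\mu_l+Cr_k+4r_kY.$$
Since $k$ is pinned, the left side equals that of (10). The term $4r_kY$ is at most $Y/(4l+2)$, so (10) gives $Y_0\le C(1+\mu_l+F)$. By (3), (8) and (11),
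$$F\le C\mu_l+C\eta_l(\|s^k\|+r_k)\le C(1+\mu_l+k\eta_l^2).$$
Finally, $\mu_l\le\mu_L$ and $k\eta_l^2\le\max\{1,T\eta_L^2\}$. This proves (13).

*Step 4: The next time is pinned.* For $k\ge1$, the entries of $y^{k+1}-y^k=\Delta^k-z^{k+1}+z^k$ are bounded by $C$. For $k=0$, the entries of $y^1=s^0-g-z^1$ outside $E_o$ are bounded by $C$. Hence every edge $e'\notin E_o$ of a check of level $0$ satisfies
$$|y_{e'}^{k+1}|\le C(1+\mu_L+T\eta_L^2).$$
On $E_o$, pinning and (2) give $Qs^k=Qs^0$, so $|s^k_e|\le C$. It follows that $y_e^{k+1}\ge A/(\rho d_v)-C$ for $e\in E_o$. If $C_0$ is large enough, part 2 of Proposition 2 gives $z^{k+1}=1$ on $E_o$. ∎

*Theorem 5:* For every $(d_v,d_c)$-regular code with $3\le d_v<d_c$ and every $T\ge1$,
$$d_{\rm eff}(T)\le C\,T^{2\kappa},$$
and noise on any single bit suffices for this bound. Moreover, for some constant $W$, there is a noise vector of energy at most $CT^{(1+\kappa)/(1-\kappa)}$ with $\|\gamma\|_\infty\le W$ for which none of $x^0,\dots,x^T$ is correct.

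*Proof:* Take $\gamma_i=1$ for $i\ne o$ and $L=\lfloor\log_bT\rfloor+1$. Then $\mu_L\le CT^\kappa$ and $T\eta_L^2\le T^\kappa$, so Proposition 4 applies with $A=CT^\kappa$. The noise energy is $(1+A)^2$.

For the second claim, take $L=\lfloor\log_{b/a}T\rfloor+1$. Put $\gamma_i=a^{-L}$ at distances $1,\dots,L$ from the root and $\gamma_i=1$ farther away. Then $\mu_L\le C$ and $T\eta_L^2\le1$, so a constant $A$ suffices. The energy is at most $C(ab)^L\le CT^{(1+\kappa)/(1-\kappa)}$. ∎

Clipping the LLRs is known to help exact LP decoding [17]. The second claim shows that clipping at any level of at least $W$ still leaves the effective distance of ADMM polynomially bounded in $T$.

## IV. A Matching Guarantee

### A. Dual Solutions of Small Norm

Let $\mathcal N$ be the convex cone of edge vectors $\tau$ such that $\tau_e+\tau_{e'}\le0$ for any two distinct edges of the same check. It is closed under decreasing coordinates. Every even-weight word splits into pairs, so $\langle\tau,z^k\rangle\le0$ for $\tau\in\mathcal N$.

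*Proposition 6:* Let $B\ge2$ and $\|\zeta\|\le B$, and let the girth be at least $C\log^2B$. For every edge vector $\xi$ with $\|\xi\|\le B$, there is a vector $u_\xi=Qu_\xi$ such that
$$u_\xi-g+\xi\in\mathcal N,\qquad\|u_\xi\|\le R:=C\,B^{(1+1/\kappa)/2}.$$

*Proof:* Put $q_i=\sum_{e\in E_i}\xi_e-\zeta_i/\rho$, so that $\xi-g$ sums to $q_i-1/\rho$ on $E_i$. Let $f_i=q_i$ if $q_i\ge1/(2\rho)$, and $f_i=0$ otherwise. Then $\|f\|\le CB$. We will find $\tau\in\mathcal N$ with
$$\sum_{e\in E_i}\tau_e\ge f_i-\frac1{2\rho}\ \text{ for all }i,\qquad\|\tau\|\le CB^{(1+1/\kappa)/2}.\tag{14}$$
This implies $P\tau\ge P(\xi-g)$ coordinatewise. Then $u_\xi=Q(\tau-\xi)$ satisfies $u_\xi-g+\xi\le\tau$ and has the required properties.

Let $L$ be the least positive integer with $a^L\ge8\rho\|f\|$, so that $a^L\le CB$. We partition the support of $f$ into clusters by ball growing, as in [18]. Give variable $i$ the mass $f_i^2$, and proceed in rounds. At the start of a round, all unclustered points of the support are available. Pick an available point, and let $S_p$ be the set of available points within distance $2Lp$ of it. Take the least $p\ge0$ for which $S_{p+1}$ has at most twice the mass of $S_p$. Declare $S_p$ a cluster, make $S_{p+1}$ unavailable, and repeat until no point is available.

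Masses are at least $c$ and sum to at most $CB^2$, so $p\le C\log B$. Clusters of the same round are more than $2L$ apart. Each round clusters at least half of the remaining mass, so round $t=0,1,\dots$ handles mass at most $2^{-t}\|f\|^2$.

Let $f'$ be the restriction of $f$ to one cluster. By the girth assumption, the ball of radius $2Lp+L+1$ around its center is a tree. Root this tree at a check adjacent to the center. Each interior variable then has $a$ child checks and $ab$ grandchildren.

Let $M$ be the linear map that gives each variable $1/a$ times the value of its grandparent, or $0$ if it has none. It multiplies Euclidean norms by at most $\sqrt{b/a}$ and maximum norms by at most $1/a$. Put $\phi=\sum_{l=0}^{L-1}M^lf'$. On each check with parent $i$, let $\tau'$ equal $\phi_i/a$ on the edge to $i$ and $-\phi_i/a$ on the other edges. Put $\tau'=0$ elsewhere. Then $\tau'\in\mathcal N$, and
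$$\sum_{e\in E_i}\tau'_e=(\phi-M\phi)_i=f'_i-(M^Lf')_i,\qquad\|\tau'\|\le C(b/a)^{L/2}\|f'\|.$$

Let $\tau$ be the sum of these vectors over all clusters. Within a round, they involve disjoint sets of variables. The terms $M^Lf'$ therefore sum at any variable to at most
$$a^{-L}\|f\|\sum_{t\ge0}2^{-t/2}\le\frac1{2\rho}.$$
In the same way, $\|\tau\|\le C(b/a)^{L/2}\|f\|$. Since $(b/a)^L=(a^L)^{1/\kappa-1}$, this proves (14). ∎

### B. Convergence of the Iterates

*Theorem 7:* Let $B\ge2$, and consider a $(d_v,d_c)$-regular code with $3\le d_v<d_c$ and girth at least $C\log^2B$. If $\|\zeta\|\le B$, then $x^k$ is correct for every $k\ge CB^{1/\kappa}$, and no iterate rounds to a nonzero codeword. Consequently, if $T\ge2$ and the girth is at least $C\log^2T$, then
$$c\,T^{2\kappa}\le d_{\rm eff}(T)\le C\,T^{2\kappa}.$$

*Proof:* Define
$$\mathcal U=\{u=Qu:\ u-g\in\mathcal N\},\qquad D_k=\mathrm{dist}(s^k,\mathcal U),\qquad H_k=\langle y^k,z^k\rangle.$$
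Each check contributes nonnegatively to $H_k$. For $u\in\mathcal U$, identity (5) with $v=0$ gives
$$\|s^k-u\|^2\le\|s^{k-1}-u\|^2-r_k^2-2H_k.\tag{15}$$
At most $B^2$ hard decisions are wrong, so we may assume $\|s^0\|\le R$ and $B\le R$. Since $u_0\in\mathcal U$, we have $D_0\le2R$ and $\|s^k\|\le3R$ for all $k\ge0$.

We next show that for $k\ge1$,
$$D_k\le K(r_k+H_k),\qquad\text{where }K=CR/B.\tag{16}$$
For two edges of a check, $y_e^k+y_{e'}^k$ is at most that check's contribution to $H_k$, because $z^k$ maximizes $\langle y^k,\cdot\rangle$ there. Hence $y^k$ is within $CH_k$ of $\mathcal N$. By (3), there is a vector $\delta$ with
$$Qs^k-g-\delta\in\mathcal N,\qquad\|\delta\|\le r_k+CH_k.$$
We remove $\delta$ by a convex combination, as in Robinson's error bound [19]. If $\delta\ne0$, take $\xi=B\delta/\|\delta\|$ and $\theta=\|\delta\|/(B+\|\delta\|)$. Then $(1-\theta)\delta=\theta\xi$, so $(1-\theta)Qs^k+\theta u_\xi\in\mathcal U$. In all cases,
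$$\mathrm{dist}(Qs^k,\mathcal U)\le4R\|\delta\|/B.$$
If $z^k\ne0$, now take $\xi=Bz^k/\|z^k\|$. From $\langle u_\xi-g+\xi,z^k\rangle\le0$, $H_k\ge0$ and (5),
$$B\|z^k\|\le\langle y^k+g-u_\xi,z^k\rangle=-\langle s^k-u_\xi,\Delta^k\rangle\le4Rr_k.$$
Since $\|Ps^k\|\le\|z^k\|$, the last two bounds prove (16).

Combining (15) and (16), we get
$$D_{k-1}^2-D_k^2\ge\min\{D_k^2/(4K^2),\ D_k/K\}.$$
A distance of at most $D$ is thus reduced to at most $D/2$ within $1+16K^2+2KD$ iterations. Summing over $D=2R,R,R/2,\dots$, we find that $D_k<1/6$ for all
$$k\ge C(KR+K^2\log R).$$
This threshold is at most $CB^{1/\kappa}$, because $KR\le CB^{1/\kappa}$ and $K^2\le CB^{1/\kappa-1}$. By (4), $\|x^{k+2}\|\le3D_k$, which proves the first claim.

For $k\ge2$, (4) gives $\|x^k\|\le9R$. At each variable with $\gamma_i\ge0$, we have $x_i^0=0$ and $\bar x^1\le2Ps^0$ on $E_i$. Thus every iterate has at most $CR^2$ coordinates that are at least $1/2$. If the girth exceeds $4t$, every nonzero codeword has weight at least $a^t$. Our girth assumption therefore makes the minimum distance larger than $CR^2$, and no iterate rounds to a nonzero codeword.

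For the last claim, take $B=cT^\kappa$ and use Theorem 5. If this $B$ is less than $2$, use $d_{\rm eff}(T)\ge1$ instead. ∎

The iteration bound does not depend on the block length. It applies to the iterates themselves, without averaging, and remains valid when the decoder stops at the first codeword it finds.

## V. Lower Bounds at a Fixed SNR

Proposition 4 assumes that only one hard decision is wrong. We now let the $\zeta_i$ be independent Gaussians with a fixed variance $\sigma^2>0$, so that a constant fraction of them are wrong. In this section, constants may also depend on $\sigma$.

*Theorem 8:* Consider any $(d_v,d_c)$-regular code of length $n$ with $3\le d_v<d_c$.

1. For every $T\ge1$ and at least $90\%$ of the integers $k\in(T,2T]$, the bit error rate of $x^k$ is at least $\exp(-CT^{2\kappa})$.
2. Fix the tolerance $\epsilon^{\rm pri}$. For all sufficiently large $n$, the probability that the stopping test of [3] accepts a correct iterate within $c(\log n)^{1/(2\kappa)}$ iterations is less than $1/n$.

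*Proof:* Proposition 2 gives $2\langle y^k,z^k-\frac12\rangle\ge(1-2/d_c)\|y^k\|_1$. Sum (5), with $v=\frac12$ and $u=0$, over all variables and over $k=1,\dots,2T$. Since $\|s^0-\frac12\|^2\le Cn$ and $\mathbb E\|g\|_1\le Cn$, we obtain
$$\sum_{k=1}^{2T}\mathbb E\|y^k\|_1\le CnT.\tag{17}$$

Choose the root $o$ uniformly at random. Put $L=\lfloor\log_bT\rfloor+1$ and $A=C_1T^\kappa$, where $C_1\ge1$ will be chosen below. Obtain $\tilde\gamma$ from $\gamma$ by resampling $\gamma_o$ conditionally on $\gamma_o\in[-2A,-A]$. By (6),
$$\mathbb E\|\tilde s^k-s^k\|^2\le CTA,\qquad0\le k\le2T.$$

Let $F_k$ and $\tilde F_k$ be the values of $F$ at time $k$ in the two runs. By (3) and (8), $\mathbb E\tilde F_k\le\mathbb EF_k+C\eta_L\sqrt{TA}$ for $1\le k\le 2T$. The first run is independent of $o$. A given edge lies in $\partial$ for at most $2(ab)^L$ roots, and it then has weight at most $Cb^{-L}$. Hence $\mathbb EF_k\le Ca^L\,\mathbb E\|y^k\|_1/n$. Using (17), $a^L\le CT^\kappa$ and $T\eta_L^2\le T^\kappa$, we get
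$$\sum_{k=1}^{2T}\mathbb E\tilde F_k\le CT\big(T^\kappa+\sqrt{AT^\kappa}\big).\tag{18}$$

Now apply (5) to the second run with $v=h$ and $u=0$. Multiply by the weights, and sum over all variables and over $k=1,\dots,2T$. Telescoping gives
$$\sum_{k=1}^{2T}2\sum_e\omega_e(\tilde y^k_e+\tilde g_e)(\tilde z^k_e-h_e)\le\sum_e\omega_e(\tilde s^0_e-h_e)^2\le Ca^L.$$
Let $\pi_k$ be the average of $\tilde z^k$ on $E_o$. At time $k$, the terms containing $\tilde y^k$ sum to at least $-2\tilde F_k$ by (10). The terms containing $\tilde g$ on $E_o$ sum to at least $(2A/\rho)(1-\pi_k)$. The remaining terms have expectation at least $-Ca^L$. Together with (18), this yields
$$\sum_{k=1}^{2T}\mathbb E(1-\pi_k)\le CT\big(C_1^{-1}+C_1^{-1/2}\big)\le\frac T{160}$$
for a large enough constant $C_1$.

Thus $\mathbb E(1-\pi_k)\le1/16$ for all but at most $T/10$ of these $k$. For such $k$, we have $\pi_k\ge7/8$ with probability at least $1/2$, and then $\tilde x_o^{k+1}\ge3/4$ by (4). The event $\gamma_o\in[-2A,-A]$ has probability at least $e^{-CA^2}$. Let $N_k$ be the number of coordinates of $x^k$ that are at least $3/4$. We have shown that
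$$\mathbb EN_k\ge n\exp(-CT^{2\kappa})\tag{19}$$
for at least $90\%$ of the $k\in(T,2T]$. This proves part 1.

For part 2, take $T=\lfloor c(\log n)^{1/(2\kappa)}\rfloor$, with $c$ so small that the right side of (19) is at least $n^{0.9}$. Fix a $k\in(T,2T]$ that satisfies (19). The event $\mathcal A=\{N_k\ge n^{0.9}/2\}$ has probability at least $n^{-0.1}/2$.

Let $\mathcal S$ be the event that the test accepts a correct iterate $x^t$ with $1\le t\le T$. We let the recursion continue after acceptance. On $\mathcal S$, we have $r_{t-1}<\epsilon^{\rm pri}$. By (4) and the monotonicity of the residuals, $\|x^k-x^t\|\le6T\epsilon^{\rm pri}$. Therefore the $k$th iterates for any input in $\mathcal A$ and any input in $\mathcal S$ are at distance at least
$$\tfrac14\sqrt{n^{0.9}/2}-6T\epsilon^{\rm pri}.\tag{20}$$

Suppose that $\Pr(\mathcal S)\ge1/n$. For large $n$, both events keep probability at least $1/(2n)$ when intersected with $\{\|\gamma\|_\infty\le\log n\}$. By the bounded differences inequality [20], two events of probability at least $p$ in a product of $n$ probability spaces contain points at Hamming distance $O(\sqrt{n\log(2/p)})$. We thus obtain inputs in $\mathcal A$ and $\mathcal S$ that differ in $O(\sqrt{n\log n})$ coordinates, by at most $2\log n$ in each. By (6) and (4), their $k$th iterates are at squared distance $O(T\sqrt n\,\log^{3/2}n)$. This contradicts (20) for large $n$. ∎

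## VI. Comparison with Other Decoders

Table I evaluates the exponents for three degree pairs. The second is that of the regular code simulated in [3].

**Table I. Exponents in Theorems 5, 7, and 8**

| $(d_v,d_c)$ | Effective distance, $2\kappa$ | Upper bound with clipping, $\frac{1+\kappa}{1-\kappa}$ | Power of $\log n$, $\frac1{2\kappa}$ |
|---|---|---|---|
| (3,6) | 0.861 | 2.513 | 1.161 |
| (3,13) | 0.558 | 1.774 | 1.792 |
| (4,32) | 0.640 | 1.941 | 1.563 |

Min-sum decoding behaves very differently. If the girth exceeds $4T$, every word on its depth-$T$ computation tree with a one at the root has weight at least $a^T$ [21]. It therefore corrects all noise of energy less than $a^T$. On codes of large girth, correcting all noise of norm at most $B$ thus takes $O(\log B)$ min-sum iterations, but $\Theta(B^{1/\kappa})$ ADMM iterations.

At a sufficiently high fixed SNR, the bit error rate of min-sum decoding falls doubly exponentially while its computation tree remains free of repeated nodes [21], [22]. On codes of logarithmic girth, $O(\log\log n)$ iterations then decode the whole frame with high probability. By Theorem 8, ADMM with the residual test needs more than any constant multiple of $\log n$ iterations when $d_c-1>(d_v-1)^2$.

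The results also separate ADMM from the LP that it solves. Proposition 4 applies to all inputs with $0\le\gamma_i\le2$ for $i\ne o$ and $\gamma_o\le-CT^\kappa$. Hence, for any fixed code in our class and any stopping rule, the frame error rate (FER) with at most $T$ iterations satisfies
$$\limsup_{\sigma\to0}\,\big(-2\sigma^2\ln\mathrm{FER}\big)\le CT^{2\kappa}.$$
For exact LP decoding, this limit is the minimum pseudo-weight. The pseudo-weight is unbounded as the girth grows, since Proposition 6 gives $\langle g,\bar x\rangle\ge B\|\bar x\|$ for every feasible $x$ whenever $\|\zeta\|\le B$. Any fixed iteration limit therefore produces an error floor above the LP curve on codes of sufficiently large girth. Our constants are not optimized, and this does not conflict with the finite-SNR measurements in [3].

## VII. Conclusion

We have shown that $T$ iterations of the ADMM-based LP decoder of [3], with a fixed penalty parameter, have effective distance $O(T^{2\kappa})$ on every regular code with $3\le d_v<d_c$. Codes of girth at least $C\log^2T$ attain this order. A faster exact projection cannot change this law, so a better exponent requires changing the iteration or its input.

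The proofs do not cover other initializations, over-relaxation, or a varying penalty parameter. It also remains open whether the exponents for clipped LLRs and for fixed SNR are tight, and whether part 2 of Theorem 8 holds when the decoder stops at the first codeword it finds.
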